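\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{On the structure of Parisi measures in spherical vector spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the minimizers of the Crisanti--Sommers functional for $m$-dimensional spins with a positive definite constraint, at positive and at zero temperature. Every minimizer consists of atoms and of arcs on which the density and the matrix path are analytic, and these pieces can accumulate at no more than $m$ points. In particular, the Parisi measure has no singular continuous part and its support is not a Cantor set. The number of pieces is finite if the quadratic or the linear part of the covariance is nondegenerate. For mixed even vector $p$-spin models whose copies share an interaction of degree at least four, the support has finitely many components if there are two copies, or if no copy is a rescaling of another. We do not decide whether accumulation occurs in the remaining cases.
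\end{abstract}

\section{The spherical model with vector spins and its order parameter}

In Parisi's theory, the phase of a spin glass is read from the support of a measure. One point means replica symmetry, $k+1$ points mean $k$ steps of replica symmetry breaking, and an interval means full breaking. For spherical models with scalar spins, only finite combinations of these occur. This was proved by Jagannath and Tobasco \cite{JT1,JT2}, following work of Talagrand \cite{Tal} and predictions of Crisanti and Leuzzi \cite{CL}. In dimension one the marginality equation can be solved explicitly, and the support is controlled by the sign changes of the single analytic function $((\xi'')^{-1/2})''$.

For vector spins, the order parameter is a measure together with a monotone path of matrices. Panchenko and Talagrand \cite{PT} bounded the free energy, and Ko \cite{Ko1,Ko2} computed it. Auffinger and Zhou \cite{AZ} took the formula to zero temperature and began the study of its minimizers. They stated a critical point equation, a formula for the measure on an interval of its support where the path is twice differentiable, and several criteria for atoms. Later work treats simultaneous symmetry breaking \cite{BS}, the free energy of more general spherical models \cite{CM,Chen}, and uniqueness in the multi-species case \cite{Convex}. For Ising spins, Lopatto \cite{Lop} recently determined the support in the Sherrington--Kirkpatrick model.

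The shape of the vector order parameter has remained open. We know of no result that excludes a Cantor support, a singular continuous measure, or a path that is merely Lipschitz on the support. The difficulty is that marginality is now an eigenvalue problem along an unknown path, so there is no explicit function whose sign changes could be counted. In this paper we exclude all three possibilities for every model. The results are stated in Section \ref{sec:results}.

We now describe the model. Let $\Sy$ be the space of symmetric $m\times m$ matrices, with $\langle A,B\rangle=\tr(AB)$, and let $\Sy_+$ be the cone of positive semidefinite ones. For a subspace $V$, let $\Sy(V)$ consist of the matrices in $\Sy$ with range in $V$. Fix a constraint $Q>0$ and put $\ell=\tr Q$. A \emph{covariance} is a finite or infinite sum
\begin{equation}\label{eq:xi}
\xi(R)=\sum_n\langle\tau_n,R^{\otimes p_n}\tau_n\rangle,\qquad \tau_n\in(\R^m)^{\otimes p_n},\quad p_n\ge1,
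\end{equation}
with $\xi((1+\epsilon)Q)<\infty$ for some $\epsilon>0$. It corresponds to the Hamiltonian $\sum_nN^{-(p_n-1)/2}\langle \mathbf g_n,\sigma^{\otimes p_n}\tau_n\rangle$ on $\sigma\in\R^{N\times m}$, where the $\mathbf g_n$ are independent standard Gaussian tensors. Terms of degree one play the role of the external field, and the temperature is absorbed in $\xi$. We assume neither convexity nor parity.

The function $\xi$ is analytic near $\{0\le R\le Q\}$. On this set, $\nabla^k\xi(R)[Y_1,\dots,Y_k]$ is nonnegative and nondecreasing in $R$ whenever all $Y_i\in\Sy_+$. We regard $\nabla^2\xi(R)$ as a self-adjoint operator on $\Sy$. It maps $\Sy_+$ into itself.

The \emph{mixed vector $p$-spin model} of \cite{Ko1,Ko2,AZ} is the case $\tau_p=\sum_j\beta_p(j)\mathbf e_j^{\otimes p}$, that is,
\begin{equation}\label{eq:pspin}
\xi(R)=\sum_{p\ge1}\sum_{i,j\le m}\beta_p(i)\beta_p(j)R_{ij}^p .
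\end{equation}
Here $\beta_1=h\in\R^m$ is the field, $\beta_p(j)\ge0$ for even $p$, $\beta_p=0$ for odd $p\ge3$, $\sum_p2^p\beta_p(j)^2<\infty$, and $Q_{jj}=1$. We call the indices $j$ \emph{copies}.

Let $\Phi:[0,\ell]\to\Sy_+$ be nondecreasing, with $\tr\Phi(t)=t$ and $\Phi(\ell)=Q$. For a measure $\mu$, write $x(t)=\mu([0,t])$, and let $S\subset[0,\ell]$ be the closure of its support. Given $b\le\ell$ and $B>0$, set
\begin{equation}\label{eq:J}
D(t)=B+\int_t^bx\,\Phi'\,du,\qquad
\mathscr J=\int_0^b\Big(x\langle\nabla\xi(\Phi),\Phi'\rangle+\langle D^{-1},\Phi'\rangle\Big)dt .
\end{equation}
At positive temperature, $\mu$ is a probability measure, $b=\max S$, and $B=Q-\Phi(b)$ is required to be positive definite. The Crisanti--Sommers functional is
\[
\mathscr C(\mu,\Phi)=\tfrac12\big[\mathscr J+\xi(Q)-\xi(\Phi(b))+\log\det B\big].
\]
Its value does not change if $b$ is increased while $B$ stays positive definite. At zero temperature, $\mu$ is a measure on $[0,\ell)$ with $x\in L^1$, $b=\ell$, the matrix $B>0$ is a free parameter, and
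\[
\mathscr C_\infty(B,\mu,\Phi)=\tfrac12\big[\mathscr J+\langle\nabla\xi(Q),B\rangle\big].
\]
After an integration by parts, this is the functional of \cite{AZ} with $L=D(0)$.

For the model \eqref{eq:pspin}, the limiting constrained free energy is $\inf\mathscr C$, and the infimum is attained \cite[Theorem 3 and Proposition 1]{Ko2}. Our proofs do not use this. By a \emph{minimizer} we mean any minimizer of $\mathscr C$ or of $\mathscr C_\infty$, and we do not assume that it is unique.

\section{The structure of the minimizers}\label{sec:results}

We say that $(\mu,\Phi)$ is \emph{regular} on an open interval in two cases: if $\mu$ vanishes there, or if $\mu$ has a positive analytic density there and $\Phi$ is analytic there. The \emph{exceptional set} $\E$ consists of the points $e\in[0,\ell)$ such that $(\mu,\Phi)$ is regular on no interval $(e,e+\delta)$. The \emph{replicon operator} is the self-adjoint operator on $\Sy$ given by
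\[
\A_tY=\nabla^2\xi(\Phi(t))[Y]-D(t)^{-1}YD(t)^{-1}.
\]

\begin{theorem}\label{thm:main}
For any covariance \eqref{eq:xi}, any $Q>0$ and any minimizer, $\mu$ is finite and the following hold.
\begin{enumerate}
\item[(i)] For every $t\in(0,\ell]$, the pair $(\mu,\Phi)$ is regular on some interval $(t-\delta,t)$.
\item[(ii)] Every $e\in\E$ lies in $S$ and satisfies both
\[
\rank\Phi(t)>\rank\Phi(e)\ \text{ for all }t>e,\qquad\text{and}\qquad\dim\ker\A_e\ge2 .
\]
\end{enumerate}
In particular, $\E$ has at most $m$ points. For every $\delta>0$, the set $[0,\ell]\setminus\bigcup_{e\in\E}(e,e+\delta)$ is a finite union of points and of intervals on which $(\mu,\Phi)$ is regular. The measure $\mu$ has no singular continuous part, and $S$ has at most countably many connected components.
\end{theorem}

When $\E=\emptyset$, the minimizer consists of finitely many atoms and finitely many analytic arcs. For $m=1$ this is automatic, and we recover the finiteness theorem of \cite{JT1,JT2}. The next result gives the same conclusion in any dimension under a nondegeneracy condition.

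\begin{theorem}\label{thm:finite}
We have $\E=\emptyset$, for every $Q>0$ and every minimizer, under either of the following conditions:
\begin{enumerate}
\item[(a)] $\nabla^2\xi(0)[Y]>0$ for every nonzero $Y\in\Sy_+$;
\item[(b)] $\nabla\xi(0)>0$.
\end{enumerate}
Under (a), $\mu$ has no atom in the interior of $S$, and on each component of that interior $x$ and $\Phi$ are analytic and extend analytically across the endpoints.
\end{theorem}

Condition (a) is an open condition on the quadratic part of $\xi$, and every covariance satisfies it after adding $\epsilon(\tr R)^2$. It also holds for multi-species models with species of equal size and positive quadratic couplings.

For $m\ge2$, the model \eqref{eq:pspin} satisfies neither (a) nor (b), and it needs a separate argument. Call two copies $i\ne j$ \emph{similar} if there are $c,r\ne0$ with $\beta_p(i)=c\,r^p\beta_p(j)$ for all $p\ge1$.

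\begin{theorem}\label{thm:pspin}
Consider the model \eqref{eq:pspin}, and assume that for some $p_0\ge4$ we have $\beta_{p_0}(j)>0$ for all $j$. Suppose that $m=2$, or that no two copies are similar. Then, for every $Q>0$ and every minimizer, $S$ is a finite union of points and closed intervals. If no two copies are similar and all $h_j\ne0$, then $\E=\emptyset$.
\end{theorem}

The case $m=2$ includes two copies of any even mixture that is not quadratic, at arbitrary temperatures and fields. This is the system used to study temperature chaos.

\begin{remark}
For three or more copies, two of which are similar, we prove only Theorem \ref{thm:main}. We do not know whether $\E$ can be nonempty in some model.
\end{remark}

The proof has two main steps. Near a point where $\ker\A_t$ is a line, we freeze the value of $x$ and eliminate all other directions by a Lyapunov--Schmidt reduction. This produces one analytic function of one variable, which depends on the minimizer. Its fourth derivative plays the role of the explicit function in the rule of signs of \cite{JT1,JT2}. Near a point where the kernel is larger but the rank of $\Phi$ is constant, we show that the minimizer splits exactly into blocks, to which the first step applies.

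\section{Critical point equations of the Crisanti--Sommers functional}

A \emph{gap} is a component $(s,t)$ of the complement of $S$ with $s,t\in S$. On a gap, $x$ is a positive constant and the integrand in \eqref{eq:J} is an exact derivative. Hence $\Phi$ can be replaced there by any monotone path with the same endpoints, without changing the functional. Unless stated otherwise, we take $\Phi$ affine on each gap. We will often use that, for positive definite $D_1,D_2$ and a subspace $W$,
\begin{equation}\label{eq:W}
D_1-D_2\in\Sy(W)\quad\Longrightarrow\quad D_1^{-1}W=D_2^{-1}W .
\end{equation}

Equation \eqref{eq:EL} below is stated in \cite{AZ}. Arbitrary variations of $\Phi$ do not preserve monotonicity, as is stressed in \cite{Ko2}, so we give a proof that uses one admissible variation.

\begin{proposition}\label{prop:EL}
Every minimizer satisfies
\begin{equation}\label{eq:EL}
\nabla\xi(\Phi(t))=\int_0^tD^{-1}\Phi'D^{-1}\,du\qquad\text{for all }t\in S.
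\end{equation}
Moreover, if $(s,t)$ is a gap, $\Delta=\Phi(t)-\Phi(s)$, and $Y\in\Sy_+$ has range in $\ran\Delta$, then
\begin{equation}\label{eq:stab}
\langle Y,\A_sY\rangle\le0\qquad\text{and}\qquad\langle Y,\A_tY\rangle\le0 .
\end{equation}
\end{proposition}

\begin{proof}
Both functionals are invariant under reparametrization, so we may compare with Lipschitz monotone paths that are not parametrized by the trace. Extend the parameter interval to $[-1,b]$, with $x=0$ and $\Phi=0$ on $[-1,0)$. Let $P(t)$ be the right side of \eqref{eq:EL}, and let $F=\nabla\xi(\Phi)-P$. Consider a variation $(\delta x,\Psi,\delta B)$ of $(x,\Phi,B)$ with $\Psi(-1)=0$. Using $(D^{-1})'=xP'$ and integrating by parts, we get
\[
\delta\mathscr J=\langle B^{-1},\Psi(b)\rangle-\langle P(b),\delta B\rangle+\int x\,\langle F,\Psi\rangle'\,dt+\int\delta x\,\langle F,\Phi'\rangle\,dt .
\]
At zero temperature, varying $B$ gives $F(\ell)=0$. Since $F$ is Lipschitz and $x$ is monotone and integrable, $xF$ is then bounded and tends to zero at $\ell$.

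Take $\delta x=0$. At positive temperature we have $\delta B=-\Psi(b)$, and at zero temperature we require $\Psi(\ell)=0$. In both cases, the variation of the functional is $-\frac12\int\langle F,\Psi\rangle\,d\mu$.

We choose $\Psi=DFD$ on $[0,b]$, and $\Psi(t)=(1+t)D(0)\nabla\xi(0)D(0)$ on $[-1,0]$. On $[0,b]$,
\[
\Psi'=D\,(\nabla\xi(\Phi))'\,D+M\Phi'+\Phi'M^T,\qquad M=-\tfrac12I-xDF .
\]
The first term is positive semidefinite and $M$ is bounded. Therefore the path $\Phi_\epsilon$ that starts at $0$ and has derivative $\Phi'+\epsilon\Psi'+\epsilon^2M\Phi'M^T$ is monotone for $\epsilon>0$. At positive temperature, we complete it by a segment to $Q$. At zero temperature, $\Phi_\epsilon(\ell)=Q+O(\epsilon^2)$, and a congruence by a matrix $I+O(\epsilon^2)$ restores the endpoint. Minimality gives $\int\tr(FDFD)\,d\mu\le0$. Thus $F=0$ $\mu$-almost everywhere, and \eqref{eq:EL} follows by continuity.

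Next let $f(t)=\int_0^t\langle F,\Phi'\rangle\,du$. A variation $\delta\mu$ of total mass zero changes $\mathscr J$ at rate $-\int f\,d\delta\mu$. So $f$ attains its maximum at every point of $S$. Let $Y$ be as in the statement, with $\tr Y=1$. Since $\epsilon Y\le\Delta$ for small $\epsilon$, we can reroute $\Phi$ in the gap so that it leaves $\Phi(s)$ in the direction $Y$. The result is again a minimizer, and for it
\[
0\ge f(s+\epsilon)-f(s)=\tfrac12\epsilon^2\langle Y,\A_sY\rangle+O(\epsilon^3).
\]
The argument at $t$ is the same.
\end{proof}

In particular, \eqref{eq:W} and \eqref{eq:EL} give
\begin{equation}\label{eq:range}
\ran\nabla\xi(\Phi(t))\subset D(t)^{-1}\ran\Phi(t)\qquad\text{for }t\in S.
\end{equation}

We now isolate the properties used in the local analysis. A \emph{stationary triple} $(x,\Phi,D)$ on a compact interval $J$ consists of:
\begin{itemize}
\item a bounded nondecreasing function $x$, positive inside $J$;
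\item a nondecreasing path $\Phi$ in $\Sy$ with $\tr\Phi'=1$;
\item a path $D>0$ with $D'=-x\Phi'$.
\end{itemize}
Here $\mu=dx$, and $S$ consists of the endpoints of $J$ and the points near which $x$ is not constant. We require that $\Phi$ be affine on the gaps, that \eqref{eq:stab} hold, and that
\begin{equation}\label{eq:EL2}
\nabla\xi(\Phi(t))-\nabla\xi(\Phi(s))=\int_s^tD^{-1}\Phi'D^{-1}\,du\qquad\text{for }s,t\in S.
\end{equation}
In this definition, $\xi$ may be any function that is analytic near the path and whose Hessian along the path preserves $\Sy_+$.

Stationary triples are preserved by the following operations. After each one we reparametrize by the trace.
\begin{enumerate}
\item[(O1)] \emph{Restriction} to a subinterval with endpoints in $S$.
\item[(O2)] \emph{Congruence}: $\Phi\to g\Phi g^T$ and $D\to gDg^T$, with the corresponding change of $\xi$. This preserves regularity and the form \eqref{eq:xi}.
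\item[(O3)] \emph{Compression}: if $\Phi$ takes values in $\Sy(V)$, restrict $\xi$ to $\Sy(V)$ and replace $D^{-1}$ by its compression to $V$. The equation $(D^{-1})'=xD^{-1}\Phi'D^{-1}$ is preserved, and so is the form \eqref{eq:xi}.
\item[(O4)] \emph{Passing to a block}. Let $\R^m=\bigoplus V_i$ be orthogonal. Suppose that $\xi$ is a sum of functions that each depend on one block $R_{ij}$, and that $D$ and $X=\Phi-\Phi(t_0)$ are block diagonal for some $t_0\in J$. If $X_{ii}$ is not constant, then $(x,X_{ii},D_{ii})$ is stationary for the function $\xi(\Phi(t_0)+\cdot)$ on $\Sy(V_i)$. Its set $S$ is the image of the original one. Its gaps are the images of the gaps on which $X_{ii}$ is not constant. Condition \eqref{eq:stab} is inherited because $\Delta$ is block diagonal.
\end{enumerate}

We also use an elementary fact. If $k\in C^2([s,t])$ has mean zero and $k(s),k(t)\le0$, then
\begin{equation}\label{eq:elem}
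k'\text{ vanishes in }(s,t),\qquad\text{and}\qquad\int_s^t(u-s)(t-u)k''(u)\,du\le0 .
\end{equation}
Indeed, $k$ has an interior maximum, and the integral equals $(t-s)(k(s)+k(t))$.

Let $\bar\A_t$ be $\A_t$ for $t\in S$, and the average of $\A_u$ over the gap that contains $t$ otherwise.

\begin{lemma}\label{lem:cubic}
A stationary triple satisfies $\bar\A_t\Phi'(t)=0$ for almost every $t$. The identity
\begin{equation}\label{eq:cubic}
\nabla^3\xi(\Phi)[\Phi',\Phi',\Phi']=2x\tr(D^{-1}\Phi')^3
\end{equation}
holds at some point of every gap, and almost everywhere on every interval contained in $S$.
\end{lemma}

\begin{proof}
The function $\int^t\A_u\Phi'(u)\,du$ is Lipschitz, and it is constant on $S$ by \eqref{eq:EL2}. This gives the first claim. Equation \eqref{eq:cubic} says that $\langle Y,\A_t'Y\rangle=0$ for $Y=\Phi'(t)$. On a gap, this follows from \eqref{eq:elem} with $k(u)=\langle Y,\A_uY\rangle$.

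In an interval of $S$, let $t$ be a Lebesgue point of $\Phi'$ at which $x$ is continuous and $\A_tY=0$. Since the operators are self-adjoint,
\[
0=\int_t^{t+\epsilon}\big\langle(\A_u-\A_t)Y,\Phi'(u)\big\rangle\,du=\tfrac12\epsilon^2\langle Y,\A_t'Y\rangle+o(\epsilon^2).\qedhere
\]
\end{proof}

Formula \eqref{eq:cubic} is equivalent to the formula of \cite{AZ} for the measure on an interval of its support. Here it is obtained without any smoothness assumption on $\Phi$.

At zero temperature, we apply Lemma \ref{lem:cubic} on subintervals of $[0,\ell)$. Since $D\le D(0)$, equation \eqref{eq:cubic} bounds $x$ by a fixed constant wherever it holds. If $\ell\in S$, it holds at points arbitrarily close to $\ell$. Thus $\mu$ is finite. Every minimizer for which $S$ has more than one point is therefore a stationary triple on $[\min S,\max S]$.

A \emph{limit endpoint} is an endpoint $t_0$ of $J$ that is not isolated in $S$. Fix one, and write $\Phi_*=\Phi(t_0)$, $D_*=D(t_0)$ and $a_0=\lim_{t\to t_0}x(t)$. For $a$ close to $a_0$ on the side of the values of $x$, choose $t_a\in S$ with $x(t_a-)\le a\le x(t_a+)$. This point is unique except for countably many $a$, and it tends to $t_0$ as $a\to a_0$. Write $\Phi^a=\Phi(t_a)$ and $D^a=D(t_a)$. For small $X$, set
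\[
\Gamma(a,D,X)=\sum_{k\ge2}\frac{a^{k-2}}k\tr(D^{-1}X)^k .
\]
For $R$ near $\Phi_*$, define
\begin{equation}\label{eq:G}
G_a(R)=\xi(R)-\langle\nabla\xi(\Phi_*),R\rangle-\Gamma(a_0,D_*,R-\Phi_*)-\int_{a_0}^a\partial_1\Gamma(b,D^b,R-\Phi^b)\,db .
\end{equation}

\begin{lemma}\label{lem:G}
Let $t\in S$ be close to $t_0$ and $x(t-)\le a\le x(t+)$, or let $(t,a)=(t_0,a_0)$. Then $\nabla G_a(\Phi(t))=0$ and $\nabla^2G_a(\Phi(t))=\A_t$.
\end{lemma}

\begin{proof}
We have $\nabla_X\Gamma=a^{-1}\big[(D-aX)^{-1}-D^{-1}\big]$. Fix $R$, and follow the quantity
\[
\int_{t_0}^tD^{-1}\Phi'D^{-1}\,du+\nabla_X\Gamma\big(a,D(t),R-\Phi(t)\big)
\]
along the graph of $x$ in the $(t,a)$ plane, completed by vertical segments at the jumps. Its partial derivative in $t$ vanishes when $a=x(t)$. Indeed, $D-a(R-\Phi)$ then has zero derivative, while $(D^{-1})'=aD^{-1}\Phi'D^{-1}$. So only the derivative in $a$ contributes, and it gives the gradient of the integral in \eqref{eq:G}. With \eqref{eq:EL2}, we obtain
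\[
\nabla G_a(R)=\nabla\xi(R)-\nabla\xi(\Phi(t))-\nabla_X\Gamma\big(a,D(t),R-\Phi(t)\big).
\]
Both claims follow.
\end{proof}

\section{Properties of the minimizers near a simple marginal point}

Let $t_0$ be a limit endpoint. Then $\bar\A_t\to\A_{t_0}$ as $t\to t_0$. By Lemma \ref{lem:cubic}, every essential limit point of $\Phi'(t)$ lies in $\ker\A_{t_0}$. In particular, this kernel contains a nonzero element of $\Sy_+$.

\begin{proposition}\label{prop:simple}
Let $t_0$ be a limit endpoint of a stationary triple, and assume that $\dim\ker\A_{t_0}=1$. Then $S$ contains a neighborhood of $t_0$ in $J$. On a punctured neighborhood of $t_0$ in $J$, the functions $x$ and $\Phi$ agree with functions that are analytic across $t_0$, and $x'>0$.
\end{proposition}

\begin{proof}
Let $v\in\Sy_+$ span the kernel, with $|v|=1$. Then $\Phi'(t)\to v/\tr v$ outside a null set. Hence $y(t)=\langle v,\Phi(t)-\Phi_*\rangle$ is strictly increasing near $t_0$. Write $y_a=y(t_a)$. Below, $c$ and $C$ denote positive constants that do not depend on the point or gap considered.

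\medskip\noindent\emph{Step 1: reduction to one variable.}
The functions $G_a$ are holomorphic on a fixed complex neighborhood of $\Phi_*$, and they depend on $a$ in a Lipschitz way. The Hessian of $G_{a_0}$ at $\Phi_*$ is $\A_{t_0}$, which is invertible on $v^\perp$. By the implicit function theorem, for small $y$ and $a$ near $a_0$, there is a unique small $Z_a(y)\in v^\perp$ such that $\nabla G_a$ is parallel to $v$ at the point
\[
\gamma_a(y)=\Phi_*+yv+Z_a(y).
\]
This point is holomorphic in $y$ and Lipschitz in $a$, and $\gamma_{a_0}'(0)=v$. Set $g_a=G_a\circ\gamma_a$ and $g=g_{a_0}$. Lemma \ref{lem:G} and uniqueness give
\begin{equation}\label{eq:crit}
\gamma_a(y(t))=\Phi(t)\quad\text{and}\quad g_a'(y(t))=0\qquad\text{if }t\in S,\ x(t-)\le a\le x(t+).
\end{equation}

Since $\nabla G_a$ is orthogonal to $\partial_aZ_a$, for almost every $a$ we have
\[
\partial_ag_a(y)=-\partial_1\Gamma\big(a,D^a,\gamma_a(y)-\gamma_a(y_a)\big).
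\]
The expansion of $\partial_1\Gamma$ starts with $\frac13\tr(D^{-1}X)^3$. Therefore
\begin{equation}\label{eq:g}
g_a(y)=g(y)-\int_{a_0}^a(y-y_b)^3\,c_b(y)\,db .
\end{equation}
Here the functions $c_b$ are holomorphic and uniformly bounded on a fixed disc. For small real $y$, they are close to $\frac13\tr(D_*^{-1}v)^3>0$.

If $t_0$ is the right endpoint of $J$, then $a<a_0$ and $y_b<0$. Replacing $y$ by $-y$ and $a-a_0$ by $a_0-a$ leaves the form of \eqref{eq:g} unchanged. In Step 3 we may thus assume that $t_0$ is the left endpoint.

\medskip\noindent\emph{Step 2: the endpoints of a gap.}
Let $(s,t)$ be a gap close to $t_0$, on which $x=a$. We claim that $g_a''(y(u))\le0$ for $u\in\{s,t\}$. Define
\[
\mathcal T_uY=D(u)\,\nabla^2\xi(\Phi(u))[Y]\,D(u).
\]
This operator is self-adjoint for the inner product $\tr(D(u)^{-1}YD(u)^{-1}Y')$. The quadratic form of $\mathcal T_u-1$ in this inner product is $\langle Y,\A_uY\rangle$. As $1$ is a simple eigenvalue of $\mathcal T_{t_0}$, the operator $\mathcal T_u$ has exactly one eigenvalue $\lambda_u$ close to $1$.

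By Lemma \ref{lem:G}, $g_a''(y(u))$ is the Schur complement in $\A_u$ of its compression to $v^\perp$. That compression has the same signature as at $t_0$. Counting positive directions shows that $g_a''(y(u))>0$ if and only if $\lambda_u>1$.

Let $\Delta=\Phi(t)-\Phi(s)$ and $W=\ran\Delta$. By \eqref{eq:W}, the subspace $W'=D(r)^{-1}W$ does not depend on $r\in[s,t]$. By \eqref{eq:EL2}, the matrix $\int_s^t\nabla^2\xi(\Phi(r))[\Delta]\,dr$ has range in $W'$. The integrand is continuous and positive semidefinite, so it has range in $W'$ for each $r$. It follows that $\mathcal T_u$ preserves $\Sy(W)$ and the cone $\Sy(W)\cap\Sy_+$.

By the Perron--Frobenius theorem for cones, the spectral radius of $\mathcal T_u$ on $\Sy(W)$ is an eigenvalue with an eigenvector in that cone. It is at most $1$ by \eqref{eq:stab}. On the other hand, $\Delta/|\Delta|\in\Sy(W)$ is close to $v$, so it is an approximate eigenvector with eigenvalue $1$. By self-adjointness, $\mathcal T_u$ has an eigenvalue close to $1$ on $\Sy(W)$, and this must be $\lambda_u$. So $\lambda_u\le1$, which proves the claim.

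\medskip\noindent\emph{Step 3: there are no gaps near $t_0$.}
Take $t\in S\setminus\{t_0\}$, and put $a=x(t-)$ and $y=y(t)$. We have $a>a_0$ because $t_0$ is a limit endpoint, and $0\le y_b<y$ for $a_0<b<a$. By \eqref{eq:crit} and \eqref{eq:g},
\[
g'(y)=\int_{a_0}^a(y-y_b)^2\big(3c_b(y)+(y-y_b)c_b'(y)\big)\,db .
\]
So along a sequence $y\downarrow0$, the derivative $g'(y)$ is positive and is $o(y^2)$. Since $g$ is analytic, $g'(y)=\kappa y^k(1+O(y))$ for some $\kappa>0$ and some integer $k\ge3$.

Suppose that $(s,t)$ is a gap close to $t_0$, on which $x=a$. Put $y_-=y(s)$ and $y_+=y(t)$. By \eqref{eq:crit} and Step 2, we may apply \eqref{eq:elem} to $g_a''$ on $[y_-,y_+]$. First, $g_a'''(\eta)=0$ for some $\eta\in(y_-,y_+)$. Three derivatives of \eqref{eq:g} then give
\[
c\,(a-a_0)\le g'''(\eta)\le Cy_+^{k-2}.
\]
Four derivatives of \eqref{eq:g} now give, on $[y_-,y_+]$,
\[
g_a''''(y)\ge g''''(y)-C(a-a_0)\ge c\,y^{k-3}-Cy_+^{k-2}.
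\]
At least half of the weight $(y-y_-)(y_+-y)\,dy$ lies on $\{y\ge y_+/2\}$. The weighted average of $g_a''''$ is therefore at least $c\,y_+^{k-3}-Cy_+^{k-2}$. This is positive when $y_+$ is small, which contradicts \eqref{eq:elem}.

\medskip\noindent\emph{Step 4: analyticity.}
For $(\Phi,D)$ near $(\Phi_*,D_*)$, let $V(\Phi,D)$ be the eigenvector of $Y\mapsto D\nabla^2\xi(\Phi)[Y]D$ with eigenvalue close to $1$, normalized to have trace one. It is an analytic function of $(\Phi,D)$. By Step 3 and Lemma \ref{lem:cubic}, almost everywhere near $t_0$,
\begin{equation}\label{eq:ODE}
\Phi'=V,\qquad D'=-xV,\qquad x=\frac{\nabla^3\xi(\Phi)[V,V,V]}{2\tr(D^{-1}V)^3}.
\end{equation}
Hence $(\Phi,D)$ solves an analytic differential equation. The monotone function $x$ agrees almost everywhere with an analytic function, so it agrees with it on a punctured neighborhood of $t_0$. It is strictly increasing there, so $x'>0$ on a smaller punctured neighborhood.
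\end{proof}

\begin{remark}
The system \eqref{eq:ODE} is a matrix analogue of the tree-descending equation that Huang and Sellke \cite{HS} derived for the algorithmic threshold of multi-species models.
\end{remark}

\section{Properties of the minimizers near a point of constant rank}

In this section $\xi$ has the form \eqref{eq:xi}. An orthogonal decomposition $\R^m=\bigoplus V_i$ is \emph{adapted} if every tensor $\tau_n$ of degree $p\ge2$ lies in $\bigoplus_iV_i^{\otimes p}$. In that case $\xi$ is a sum of functions of single blocks. Each operator $\nabla^2\xi(R)$ then preserves each space $\Sy_{ij}$ of symmetric matrices supported on the blocks $(i,j)$ and $(j,i)$.

Fix $\HH=\nabla^2\xi(R)$. We call $V_i$ \emph{inactive} if $\HH v_i=r_iv_i$ for some $r_i\ne1$ and some $v_i\in\Sy(V_i)$ that is positive definite on $V_i$. We call $V_i$ \emph{active} otherwise. An adapted decomposition is \emph{nonresonant} if $\HH-1$ is invertible on $\Sy_{ij}$ for all distinct active $V_i$ and $V_j$.

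\begin{lemma}\label{lem:split}
Let $t_0$ be a limit endpoint with $D(t_0)=I$, and let $\bigoplus V_i$ be nonresonant for $\HH=\nabla^2\xi(\Phi(t_0))$. Then, near $t_0$, the matrices $D$ and $\Phi-\Phi(t_0)$ are block diagonal, and $\Phi_{ii}$ is constant for every inactive $V_i$.
\end{lemma}

\begin{proof}
Restrict to the interval between $t_0$ and a nearby point $t_1\in S$. Let $\delta$ be the supremum on this interval of the norm of the off-diagonal part of $D$. Write $D^{-1}=N+E$, where $N$ is block diagonal and $E$ is off-diagonal, so that $|E|\le C\delta$.

For almost every $t$, Lemma \ref{lem:cubic} shows that $Y=\Phi'(t)$ satisfies
\[
(\HH-1+\mathcal R)Y=\overline{NYE+EYN+EYE}.
\]
The bar denotes the average over the gap when $t\notin S$. The operator $\mathcal R$ preserves every $\Sy_{ij}$, and its norm tends to zero as $t_1\to t_0$. For distinct active $V_i$ and $V_j$, nonresonance gives $|Y_{ij}|\le C\delta$.

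Now let $V_i$ be inactive, and pair the $(i,i)$ block of the equation with $v_i$. Since $Y\ge0$ and $\tr Y=1$, we have $\langle v_i,Y_{ii}\rangle\ge c|Y_{ii}|$ and $|Y_{ij}|\le C|Y_{ii}|^{1/2}$. We obtain
\[
|Y_{ii}|\le C\big(\delta|Y_{ii}|^{1/2}+\delta^2\big).
\]
Hence $|Y_{ii}|\le C\delta^2$, and $|Y_{ij}|\le C\delta$ for all $j$.

Thus all off-diagonal blocks of $D'=-xY$ are $O(\delta)$, so $\delta\le C|t_1-t_0|\,\delta$. For $t_1$ close to $t_0$ this forces $\delta=0$, and the bounds on $Y$ give the claims.
\end{proof}

Call $V_i$ \emph{quadratic} if no tensor of degree $p\ge3$ has a nonzero component in $V_i^{\otimes p}$. The next lemma combines two known arguments: the Perron--Frobenius theory of positive maps \cite{EH}, and the commutativity of the centre of a form of degree at least three \cite{Har}.

\begin{lemma}\label{lem:algebra}
Let $0<R\le Q$ and $\HH=\nabla^2\xi(R)$. There is a nonresonant decomposition with the following property. On each active $V_i$, the operator $\HH$ has a positive definite fixed point, and either $V_i$ is quadratic or this fixed point spans the kernel of $\HH-1$ in $\Sy(V_i)$.
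\end{lemma}

\begin{proof}
We can write $\HH Y=\sum_KKYK^T$. Here $K$ runs over the matrices obtained from the tensors $\tau_n$ by keeping an ordered pair of slots and contracting all other slots with columns of $R^{1/2}$. This family is closed under transposition. Call a subspace \emph{invariant} if it is invariant under every $K$. The orthogonal complement of an invariant subspace is invariant, and so is the range of a positive semidefinite eigenvector of $\HH$.

Since $R>0$, the matrices $K$ span all two-slot contractions of the tensors. So if $\Pi$ is the orthogonal projection on an invariant subspace, and $\Pi^{(k)}$ denotes its action on slot $k$, then
\begin{equation}\label{eq:slots}
\Pi^{(k)}\tau_n=\Pi^{(l)}\tau_n\qquad\text{for all }k,l\le p_n .
\end{equation}

Decompose $\R^m$ orthogonally into minimal invariant subspaces $V_i$. This decomposition is adapted by \eqref{eq:slots}. On $\Sy(V_i)$, the spectral radius $r_i$ of $\HH$ has a positive semidefinite eigenvector $v_i$. By minimality, every such eigenvector is positive definite on $V_i$. If $r_i\ne1$, then $V_i$ is inactive. If $r_i=1$, then $v_i$ spans the fixed points in $\Sy(V_i)$, since otherwise some linear combination would be a nonzero singular positive semidefinite fixed point.

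Suppose that $r_i=r_j=1$ with $i\ne j$, and that $\HH Y=Y$ for some nonzero $Y\in\Sy_{ij}$. For a suitable $\lambda$, the fixed point $v_i+v_j+\lambda Y$ is positive semidefinite and singular on $V_i\oplus V_j$. Its kernel $U$ in $V_i\oplus V_j$ is invariant and meets $V_i$ and $V_j$ trivially. By minimality, $U$ projects onto both. So $U$ is the graph of an isomorphism from $V_i$ to $V_j$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections on $V_i$ and $U$. Their commutator is invertible on $V_i\oplus V_j$ and zero on its orthogonal complement. If $p_n\ge3$, then \eqref{eq:slots} gives
\[
(\Pi'\Pi)^{(1)}\tau_n=\Pi'^{(1)}\Pi^{(2)}\tau_n=\Pi^{(2)}\Pi'^{(3)}\tau_n=\Pi'^{(3)}\Pi^{(1)}\tau_n=(\Pi\Pi')^{(1)}\tau_n .
\]
Hence $V_i$ and $V_j$ are both quadratic. Merging all quadratic blocks with $r_i=1$ into a single block gives the required decomposition.
\end{proof}

\begin{proposition}\label{prop:full}
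Let $t_0$ be a limit endpoint with $\Phi(t_0)>0$. Then $(\mu,\Phi)$ is regular on a punctured neighborhood of $t_0$ in $J$.
\end{proposition}

\begin{proof}
By (O2) we may assume that $D(t_0)=I$. Lemmas \ref{lem:split} and \ref{lem:algebra} split the triple into blocks as in (O4), and the inactive blocks are constant. A quadratic block is also constant. Otherwise \eqref{eq:cubic} would hold at some interior point of its interval, where the left side is zero and the right side is positive.

After shrinking $J$, each remaining block is either constant or has $t_0$ as a limit endpoint. In the second case its replicon operator has a one-dimensional kernel, so Proposition \ref{prop:simple} applies. For such a block, let $\sigma_i(t)=\tr(\Phi_{ii}(t)-\Phi_{ii}(t_0))$. Then $\Phi_{ii}$ is an analytic function of $\sigma_i$. Also $x=x_i(\sigma_i)$, where $x_i$ is analytic and $x_i'>0$ for small $\sigma_i\ne0$. Summing over the nonconstant blocks,
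\[
t-t_0=\sum_ix_i^{-1}(x(t)).
\]
Hence $x$ is analytic with $x'>0$ on a punctured neighborhood of $t_0$, and $\Phi$ is analytic there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We showed after Lemma \ref{lem:cubic} that $\mu$ is finite. Fix a point $t_0$ and one of its two sides. If $S$ does not accumulate at $t_0$ from that side, then $\mu$ vanishes on a punctured neighborhood on that side. Otherwise, (O1) makes $t_0$ a limit endpoint.

Since $\Phi$ is continuous and monotone, $\ran\Phi(t)=\ran\Phi(t_0)$ for $t$ slightly smaller than $t_0$. The same holds on the right, unless $\rank\Phi(t)>\rank\Phi(t_0)$ for all $t>t_0$. When the range is constant, we compress to it by (O3) and apply Proposition \ref{prop:full}. This proves (i) and the first condition in (ii). The second condition follows from Proposition \ref{prop:simple}.

By (ii), the ranks of $\Phi$ at the points of $\E$ are distinct and smaller than $m$, so $|\E|\le m$. The remaining statements follow by compactness.
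\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Under (b), we have $\nabla\xi(\Phi)\ge\nabla\xi(0)>0$. By \eqref{eq:range}, $\Phi>0$ on $S$, so $\E=\emptyset$.

Assume (a), and let $t$ be a point of $S$ that is not isolated. Then $\ker\A_t$ contains a nonzero element of $\Sy_+$. Every such element $Y$ satisfies
\[
D^{-1}YD^{-1}=\nabla^2\xi(\Phi)[Y]\ge\nabla^2\xi(0)[Y]>0,
\]
so it is positive definite. A kernel of dimension at least two would therefore contain a nonzero singular element of $\Sy_+$, which is impossible. So $\dim\ker\A_t=1$, and $\E=\emptyset$. At an interior point of $S$, the same system \eqref{eq:ODE} holds on both sides. Together with Proposition \ref{prop:simple}, this gives the last assertion.
\end{proof}

\section{Properties of the minimizers of the mixed vector $p$-spin model}

We now consider the model \eqref{eq:pspin}, with $\beta_{p_0}(j)>0$ for all $j$. We first identify the singular matrices that can occur on the support.

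\begin{lemma}\label{lem:rank}
Let $t\in S$, and write $\Phi(t)$ as the Gram matrix of vectors $u_1,\dots,u_m$. Let $Z=\{j:u_j=0\}$.
\begin{enumerate}
\item[(i)] We have $h_j=0$ for all $j\in Z$.
\item[(ii)] If the vectors $(u_j)_{j\notin Z}$ are independent, then $D(t)$ is block diagonal for $\R^Z\oplus\R^{Z^c}$.
\item[(iii)] Otherwise there are $i\ne j$ outside $Z$ and $c,r\ne0$ such that $u_j=ru_i$ and $\beta_p(j)r^p=c\beta_p(i)$ for all $p\ge1$. In particular, $i$ and $j$ are similar.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\nabla\xi(\Phi(t))$ is the Gram matrix of the vectors
\[
z_j=\bigoplus_{p\ge1}\sqrt p\,\beta_p(j)\,u_j^{\otimes(p-1)}.
\]
Let $(u_i)_{i\in I}$ be a basis of the span of the $u_j$. The components with $p=p_0$ of $(z_i)_{i\in I}$ are independent. By \eqref{eq:range}, the $z_j$ span a space of dimension at most $|I|$, so $(z_i)_{i\in I}$ is a basis of that space. If $u_j=0$, then the $p_0$-component of $z_j$ vanishes, and hence $z_j=0$. This proves (i).

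In case (ii), it follows that $\ran\nabla\xi(\Phi(t))=\R^{Z^c}=\ran\Phi(t)$. Then \eqref{eq:range} shows that $D(t)$ preserves $\R^{Z^c}$.

In case (iii), let $I_0\subset Z^c$ index a minimal dependent family. Take $j\in I_0$ and choose $I\supset I_0\setminus\{j\}$. There is a relation $\sum_{i\in I\cup\{j\}}c_iz_i=0$ with $c_j\ne0$. For $i\in I\setminus I_0$, some linear form vanishes on all the vectors $u_l$, $l\in I\cup\{j\}$, except $u_i$. Applying its power to the $p_0$-component gives $c_i=0$.

If $|I_0|\ge3$, split $I_0\setminus\{j\}$ into two nonempty sets. The vector $u_j$ lies in the span of neither. So some product of $p_0-1$ linear forms vanishes at every $u_i$ with $i\in I_0\setminus\{j\}$, but not at $u_j$. This gives $c_j=0$, a contradiction. Hence $I_0=\{i,j\}$ and $u_j=ru_i$, and the components of the relation give (iii).
\end{proof}

\begin{lemma}\label{lem:origin}
A stationary triple for the model \eqref{eq:pspin} with values in $\Sy_+$ has no gap $(s,t)$ with $|\Phi(t)|$ sufficiently small.
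\end{lemma}

\begin{proof}
Let $a>0$ and $Y$ be the values of $x$ and $\Phi'$ on such a gap, and let $R=\Phi(t)$. The function $k(u)=\langle Y,\A_uY\rangle$ satisfies
\[
k'=\nabla^3\xi(\Phi)[Y^3]-2a\tr(D^{-1}Y)^3,\qquad k''=\nabla^4\xi(\Phi)[Y^4]-6a^2\tr(D^{-1}Y)^4,
\]
where $[Y^k]$ means $k$ arguments equal to $Y$. We have $\Phi\le R$ on the gap, and $\Phi\ge R/2$ on its upper half. By \eqref{eq:elem} and the monotonicity of the derivatives of $\xi$,
\[
a\le C\,\nabla^3\xi(R)[Y^3]\qquad\text{and}\qquad\nabla^4\xi(R/2)[Y^4]\le Ca^2 .
\]
Only even degrees $p\ge4$ contribute to these derivatives, and $\beta_p(i)\beta_p(j)\ge0$. The Cauchy--Schwarz inequality in $(p,i,j)$ gives, for small $R$,
\[
\big(\nabla^3\xi(R)[Y^3]\big)^2\le\nabla^4\xi(R/2)[Y^4]\sum_{p\ge4}\sum_{i,j}p^32^p\beta_p(i)\beta_p(j)R_{ij}^{p-2}Y_{ij}^2\le Ca^2|R|^2 .
\]
Thus $a\le Ca|R|$, which is false when $|R|$ is small.
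\end{proof}

\begin{lemma}\label{lem:upper}
Let the left endpoint $t_0=0$ of a stationary triple be a limit endpoint with $D(0)=I$. Put $X(t)=\Phi(t)-\Phi(0)$. Then, as $t\to0$ in $S$,
\[
\nabla\xi(\Phi(t))-\nabla\xi(\Phi(0))\le\big(1+a_0t+o(t)\big)X(t).
\]
\end{lemma}

\begin{proof}
Fix a vector $w$, and let $\phi=\langle w,X(t)w\rangle$. For $u\le t$ we have $I-D(u)=\int_0^ux\Phi'$. Hence
\[
D(u)^{-1}=I+a_0X(u)+E(u),\qquad 0\le E(u)\le o(1)X(t).
\]
If $0\le M\le\epsilon X(t)$, then $|Mw|^2\le\epsilon^2t\phi$. Also $\int_0^t|\Phi'w|\,du\le(t\phi)^{1/2}$. Expanding, we get
\[
\int_0^t\langle D^{-1}w,\Phi'D^{-1}w\rangle\,du=\phi+a_0|X(t)w|^2+o(t\phi)\le\big(1+a_0t+o(t)\big)\phi,
\]
uniformly in $w$. The claim follows from \eqref{eq:EL2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pspin}]
If no two copies are similar and all $h_j\ne0$, then Lemma \ref{lem:rank} shows that $\Phi>0$ on $S$. So $\E=\emptyset$.

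For the main assertion, Theorem \ref{thm:main} reduces the problem to showing that gaps do not accumulate at any $e\in\E$. Restrict to the right of $e$, and let $u_j$ and $Z$ be as in Lemma \ref{lem:rank} at $t=e$. If $\Phi(e)=0$, Lemma \ref{lem:origin} applies. Two cases remain.

\medskip\noindent\emph{Case 1: $Z^c\ne\emptyset$ and the vectors $(u_j)_{j\notin Z}$ are independent.}
Use (O3) to discard the copies $j$ for which $\Phi_{jj}$ stays zero on a right neighborhood of $e$. Then $\Phi(t)>0$ for $t\in S$ slightly larger than $e$. This follows from Lemma \ref{lem:rank} when no two copies are similar, and from Theorem \ref{thm:main}(ii) when $m=2$.

By Lemma \ref{lem:rank}(ii), a congruence that preserves $\R^Z$ and $\R^{Z^c}$ makes $D(e)=I$. The matrix $\Phi(e)$ is positive definite on $\R^{Z^c}$. Decompose $\R^{Z^c}=\bigoplus V_i$ by Lemma \ref{lem:algebra}, and add $\R^Z$ as one more block. This decomposition is adapted. We check that it is nonresonant for $\HH=\nabla^2\xi(\Phi(e))$.

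Let $K$ be the tensor of degree two in the new coordinates. It is a symmetric matrix, with diagonal blocks $K_i$ and $K_Z$. Since $\Phi(e)$ vanishes on $\R^Z$, the operator $\HH$ acts on $\Sy_{iZ}$ as $Y\mapsto2KYK$. So it suffices to prove that
\[
2\|K_Z\|^2\le1,\qquad\text{and}\qquad 2\|K_i\|^2<1\ \text{ for active }V_i .
\]

For the first bound, let $X=\Phi(t)-\Phi(e)$ with $t\in S$. Then
\[
2KXK=\nabla^2\xi(0)[X]\le\nabla\xi(\Phi(t))-\nabla\xi(\Phi(e))\le(1+o(1))X
\]
by Lemma \ref{lem:upper}. We test this on an eigenvector $w\in\R^Z$ of $K_Z$. Since $\langle w,Xw\rangle>0$, the first bound follows.

For the second bound, note that $\HH$ has norm one on $\Sy(V_i)$, because it is self-adjoint, preserves $\Sy_+$, and has a positive definite fixed point there. Let $w$ be a unit eigenvector of $K_i$ whose eigenvalue has the largest modulus, and let $Y=ww^T$. Degree two contributes $2\|K_i\|^2$ to $\langle Y,\HH Y\rangle\le1$, and all other degrees contribute nonnegative amounts. The contribution of degree $p_0$ is positive. Indeed, $\Phi(e)>0$ on $\R^{Z^c}$, and in the original coordinates the contraction of $\tau_{p_0}$ with $w\otimes w$ is $\sum_j\beta_{p_0}(j)w_j^2\mathbf e_j^{\otimes(p_0-2)}\ne0$.

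Lemma \ref{lem:split} now splits the triple into blocks. As in the proof of Proposition \ref{prop:full}, the blocks $V_i$ have no gaps near $e$. In the original coordinates, the block $\R^Z$ is a stationary triple for the model \eqref{eq:pspin} on the copies in $Z$, and it starts at $0$. It has no gaps near $e$ by Lemma \ref{lem:origin}. Every gap of $S$ gives a gap of some block, so $S$ has no gaps near $e$.

\medskip\noindent\emph{Case 2: $m=2$ and $u_2=ru_1\ne0$.}
By Lemma \ref{lem:rank}(iii), after a diagonal congruence we have
\[
\xi(R)=\sum_{i,j}c_ic_j\,\zeta(R_{ij}),\qquad\Phi(e)_{ij}=q>0\ \text{ for all }i,j,
\]
where $c_1,c_2>0$ and $\zeta(q)=\sum_p\beta_p(1)^2q^p$. Then $\nabla^2\xi(\Phi(e))[Y]=KYK$ with $K=\zeta''(q)^{1/2}\operatorname{diag}(c_1,c_2)$.

Let $\kappa_1,\kappa_2>0$ be the eigenvalues of $D(e)K$. Since $\dim\ker\A_e\ge2$, at least two of the numbers $\kappa_1^2$, $\kappa_1\kappa_2$, $\kappa_2^2$ equal $1$. Hence $D(e)=K^{-1}$. Apply the congruence by $K^{1/2}$, so that $D(e)=I$, and shift the parameter so that $e=0$. With $X=\Phi(t)-\Phi(0)$ and $\theta_i=K_{ii}^{-1/2}$, we have
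\begin{equation}\label{eq:N}
\big(\nabla\xi(\Phi(t))-\nabla\xi(\Phi(0))\big)_{ij}=\sum_{k\ge1}\nu_k(\theta_i\theta_j)^{k-1}X_{ij}^k,\qquad\nu_k=\frac{\zeta^{(k+1)}(q)}{k!\,\zeta''(q)} .
\end{equation}
Here $\nu_1=1$, $\nu_2>0$, and all $\nu_k\ge0$.

Choose vectors $f_1,f_2$ with $\langle f_i,f_j\rangle=\theta_i\theta_jX_{ij}$, and let $w=(\theta_1,-\theta_2)$. We have $\Phi(0)w=0$, while $\Phi(t)>0$ by Theorem \ref{thm:main}(ii). So $|f_1-f_2|^2=\langle w,Xw\rangle>0$. The quadratic form of \eqref{eq:N} at $w$ is
\[
\sum_{k\ge1}\nu_k\big|f_1^{\otimes k}-f_2^{\otimes k}\big|^2\ge|f_1-f_2|^2\Big(1+\frac{\nu_2}2|f_1+f_2|^2\Big).
\]
Lemma \ref{lem:upper} therefore gives, for $t\in S$,
\begin{equation}\label{eq:first}
\frac{\nu_2}2\big(|f_1|^2+|f_2|^2\big)+\nu_2\langle f_1,f_2\rangle\le a_0t+o(t).
\end{equation}

Suppose that $X_{12}$ does not vanish identically near $0$. Since it is affine on the gaps, there are points $t\to0$ in $S$ at which $|X_{12}(t)|=\max_{[0,t]}|X_{12}|>0$. At such a point, we take the off-diagonal entry of the equation $\nabla G_a(\Phi(t))=0$ from Lemma \ref{lem:G}.

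The term $\nabla_X\Gamma(a_0,I,X)$ contributes $X_{12}(1+a_0t+O(t^2))$. In the integral, the off-diagonal entry of $\partial_1\nabla_X\Gamma(b,D^b,\Delta)$, with $\Delta=\Phi(t)-\Phi^b$, is
\[
O\big(|\Delta|\,|\Delta_{12}|+|\Delta|^2|D^b_{12}|\big).
\]
Both $\Delta_{12}$ and $D^b_{12}=-\int_0^{t_b}xX_{12}'$ are $O(|X_{12}(t)|)$; for the second, integrate by parts and use that $x$ is monotone and bounded. Since $a-a_0\to0$, the integral contributes $o(t|X_{12}(t)|)$. Comparing with \eqref{eq:N} and dividing by $X_{12}(t)$, we find
\[
\nu_2\langle f_1,f_2\rangle=a_0t+o(t).
\]
With \eqref{eq:first}, this gives $|f_1|^2+|f_2|^2=o(t)$, which contradicts $\tr X=t$.

Hence $X$ and $D$ are diagonal near $e$. By (O4), the triple splits into two scalar blocks. Neither has gaps near $e$, by Proposition \ref{prop:simple}. This completes the proof.
\end{proof}

\end{document}
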